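# The Number of Independent Observations in a Bootstrap Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $m=Bn$ values, $B\ge1$, are drawn with replacement from $n$ independent and identically distributed observations. How many independent observations are they worth? We look for the largest $k$ such that their Le Cam deficiency with respect to $k$ observations is below a fixed tolerance for every experiment on a countably separating space, atoms being allowed. For bounded $B$ the answer is of order $\sqrt n$, so no processing beats the birthday bound by more than a constant factor. For $B=o(\log^2n)$ we find $\log(n/k)$ to first order. It is asymptotic to $\log^2n/(8B)$ if also $B/\log n\to\infty$. A positive fraction of the sample can be recovered if and only if $B$ is at least of order $\log^2n$, and a fraction tending to one if and only if $B/\log^2n\to\infty$. We also show that in each such experiment resampling costs no more than discarding a fraction $O(\log^2n/B)$ of the observations, up to any prescribed power of $1/n$.

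**Keywords:** deficiency, resampling, bootstrap, effective sample size, comparison of experiments.

**2020 Mathematics Subject Classification:** 62B15, 62G09.

## 1. INTRODUCTION

A Monte-Carlo bootstrap with $B$ replications sees the data only through $m=Bn$ draws with replacement from $n$ observations. These draws are dependent, whereas most of statistical theory concerns independent ones. Our aim is to find the rate of exchange between the two.

Let $\mathcal E=(X,P_\theta;\theta\in\Theta)$ be an experiment. Write $\mathcal E^{\otimes n}$ for $n$ independent observations from it and $\mathsf R_m\mathcal E^{\otimes n}$ for $m$ draws with replacement from those observations. Suppose the deficiency $\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes k})$ of Le Cam [9] is at most $\varepsilon$. Then every risk attainable from $k$ independent observations, for a loss in $[0,1]$, is attainable up to $\varepsilon$ from the resampled values. We ask for the largest $k$ for which this holds whatever the experiment.

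The deficiency of resampling was introduced by Wiklund [15]. He showed that resampling is never more informative than the subsample of those observations that were drawn at least once, and that for non-atomic experiments the two are equivalent. A single bootstrap sample is then worth about $0.63n$ observations. With atoms the equivalence fails, since a tie may come from the data or from the resampling. Wiklund asks for upper bounds on the deficiency in this case. He mentions one of the type $\exp(-Cm/n^2)$, which tends to zero only when $B/n\to\infty$. What is missing is a comparison in the opposite direction, with a subsample that resampling always dominates.

We show that such a comparison holds, and that $\log^2n$ is the critical number of replications for it. Below that scale we determine, to first order, the logarithm of the fraction of the sample that survives. The comparison also reduces upper bounds for resampling to bounds on the information in additional observations, with or without atoms. That quantity has been studied by Le Cam [10], Helgeland [8] and Mammen [12], and more recently under the name of sample amplification [1, 2, 7].

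The obstruction can be described briefly. A value that occurs $N$ times in the data occurs about $BN$ times among the draws, with a standard deviation of about $\sqrt{BN}$. A simulated independent sample must contain the right number of $j$-fold ties, and must seldom produce one from a value that occurred only $j-1$ times. An inequality of Hölder type limits how well both demands can be met. The most restrictive $j$ is of order $1+B/\log n$. In the other direction, we start from a signed kernel that solves the problem exactly and repair its signs.

The classical benchmark is the birthday bound, familiar from finite exchangeability [6]: the first $k$ draws are nearly independent if $k^2/n$ is small. We know of no earlier result on how far processing can improve on it uniformly over experiments. Several of our tools have precedents. Signed kernels are used to compare experiments by Lou, Bresler and Pananjady [11]. Positivity of the coefficients of large powers is studied by De Angelis [5]. Product priors are used to bound deficiencies from below in [1], and our tensorization step is the classical case of an argument of Berta and Tomamichel [4].

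Section 2 fixes notation and Section 3 states the results. Section 4 constructs the kernels, and Section 5 proves the impossibility results. Section 6 discusses what remains open. Appendix A contains three elementary lemmas, and Appendix B two technical proofs.

## 2. NOTATION AND CONVENTIONS

All sample spaces are countably separating, as in [15]. Ties between coordinates are then measurable events, and independent draws from a non-atomic measure are almost surely distinct. Total variation $\|\cdot\|$ takes values in $[0,1]$, and $|v|_1=\sum_j|v(j)|$. We use the randomization criterion and the triangle inequality for deficiencies [14].

Throughout, $m\ge n\ge2$, $B=m/n$ and $L=\log n$. We put
$$\Delta(m,n,k)=\sup_{\mathcal E}\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes k}),\qquad k_\varepsilon=k_\varepsilon(m,n)=\max\{k\le n:\Delta(m,n,k)\le\varepsilon\}.$$
The function $\Delta$ is nondecreasing in $k$. Asymptotic statements concern any sequence of pairs $(m,n)$ with $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

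The Poisson law $\mathrm{Po}(\lambda)$ has mass function $p_\lambda$. For a given $q$ we write $b_N$ for the mass function of $\mathrm{Bin}(N,q)$. The integer nearest to $x$, with halves rounded up, is $[x]$. We shall use the standard bounds
$$\|\mathrm{Bin}(n,p)-\mathrm{Po}(np)\|\le p,\qquad \|\mathrm{Po}(\lambda)-\mathrm{Po}(\lambda')\|\le|\sqrt\lambda-\sqrt{\lambda'}|, \tag{1}$$
the first of which is in [3]. The affinity $\operatorname{aff}(\mu,\nu)=\sum\sqrt{\mu\nu}$ is at least $1-\|\mu-\nu\|$. The squared total variation distance between two product measures is at most the sum of the $\chi^2$ divergences between their factors.

## 3. MAIN RESULTS AND EXAMPLES

For integers $j\ge2$ define
$$\ell_j=\log\frac j{j-1},\qquad\gamma_j=\frac{\ell_j}{\ell_{j+1}}-1,\qquad \rho_2=\gamma_2=0.7095\ldots,\qquad\rho_j=2\gamma_j\quad(j\ge3),$$
and let
$$\beta(B,L)=\max_{j\ge2}\frac{L-\rho_jB}{j}.$$

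For a bounded number of replications, the first result says that simply keeping the first few draws is optimal up to a constant factor.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a $C_\varepsilon$ such that, for all $m\ge n\ge2$,*
$$\lfloor\sqrt{2\varepsilon n}\rfloor\le k_\varepsilon(m,n)\le C_\varepsilon\sqrt{Bn}\;e^{\gamma_2B/2}.$$

The main theorem describes the passage from $\sqrt n$ to $n$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$ with $m\ge n$.*

*(a) If $B=o(L^2)$, then $\log(n/k_\varepsilon)=(1+o(1))\,\beta(B,L)$.*

*(b) $\liminf k_\varepsilon/n>0$ if and only if $\liminf B/L^2>0$.*

*(c) $k_\varepsilon/n\to1$ if and only if $B/L^2\to\infty$.*

Together with Lemma 12, these theorems give the following table.

| Replications $B$ | Independent observations $k_\varepsilon$ |
|---|---|
| bounded | $\asymp\sqrt n$ |
| $o(L)$ | $n^{1/2+o(1)}$ |
| $\sim bL$, $0<b<\infty$ | $n^{1-\beta(b,1)+o(1)}$ |
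| $L\ll B\ll L^2$ | $n\exp\{-(1+o(1))L^2/(8B)\}$ |
| $\asymp L^2$ | between $cn$ and $(1-c)n$ |
| $\gg L^2$ | $(1-o(1))n$ |

The exponent $1-\beta(b,1)$ is concave and piecewise linear in $b$, with infinitely many pieces. For example, $\log n$ replications are worth $n^{0.8547\ldots+o(1)}$ observations in the worst case, although for non-atomic data they are worth $n-O(1)$. The impossibility results use only experiments on finite sample spaces. The kernels that we construct do not depend on $\Theta$ or on the measures $P_\theta$.

The sufficiency in (c) has a non-asymptotic form.

**Theorem 3.** *For every $A>0$ there is a $C_A$ such that, for all $m\ge n\ge2$,*
$$\Delta(m,n,n-l)\le n^{-A},\qquad\text{where } l=\min\{n,\lfloor C_AnL^2/B\rfloor\}.$$

This gives an upper bound of the kind asked for in [15, Section 6].

**Corollary 4.** *With $l$ as in Theorem 3, every experiment on a countably separating space satisfies*
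$$\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})\le\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})+n^{-A}.$$
*If $\delta(\mathcal E^{\otimes n-i},\mathcal E^{\otimes n})\le C_0i/n$ for $0\le i\le n$, the right-hand side is at most $C_0C_AL^2/B+n^{-A}$.*

The last hypothesis is the upper half of the parametric condition in [15, Theorem 11]. It holds with $C_0=2\sqrt d$ for every experiment on $d\ge2$ points, since such experiments satisfy $\delta(\mathcal E^{\otimes i},\mathcal E^{\otimes i+1})\le\sqrt d/i$ by [7, Lemma 3.4].

## 4. FROM RESAMPLING TO SUBSAMPLING

In this section $a\ge2$ is an even integer. A *decoder* is a Markov kernel $g(M,j)$ from $\mathbb N_0$ to $\mathbb N_0$ with $g(0,0)=1$. We associate with it the laws
$$u_N=\sum_Mp_{aN}(M)\,g(M,\cdot),\qquad N\ge0,$$
and we use the same notation when $g$ has entries of both signs. The goal is to make $u_N$ close to $b_N$. The second part of the next lemma allows a much larger error of one particular kind.

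**Lemma 5.** *Let $g$ be a decoder, $q\in(0,1]$, and $\pi=\mathbb P(\mathrm{Po}(an)>m)+\mathbb P(\mathrm{Bin}(n,q)<k)$.*

*(i) We have $\Delta(m,n,k)\le\pi+n\max_{N\le n}\|u_N-b_N\|$.*

*(ii) Let $q\le1/2$, $D\ge3$, $0<\eta\le2^{-D}$, and $0\le e_j\le\eta q^{j/2}$ for $3\le j\le D$. For $2\le N<D$, obtain $\tilde b_N$ from $b_N$ by moving mass $e_{N+1}$ from $0$ to $N+1$. For other $N$, put $\tilde b_N=b_N$. Then*
$$\Delta(m,n,k)\le\pi+n\max_{N\le n}\|u_N-\tilde b_N\|+2q+5\cdot2^D\eta\sqrt n.$$

*Proof.* Keep the first $\mathrm{Po}(an)$ draws. Independently for each distinct value $x$, replace its $M_x$ copies by a number of copies drawn from $g(M_x,\cdot)$. Put the result in random order and report its first $k$ entries. If at either stage there are too few values, report anything.

Up to the first term of $\pi$, we may suppose that the supply of draws is unlimited. Given the original sample, with multiplicities $N_x$, the $M_x$ are then independent with laws $\mathrm{Po}(aN_x)$. The new multiplicities are therefore independent with laws $u_{N_x}$. Replacing these laws by $b_{N_x}$ costs at most $n\max_N\|u_N-b_N\|$. It amounts to keeping each original observation with probability $q$, which gives an independent sample of size $\mathrm{Bin}(n,q)$. This proves (i).

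For (ii), we must compare the outputs produced by $(\tilde b_N)$ and $(b_N)$, before truncation to $k$ entries. First let the original sample size be $\mathrm{Po}(n)$. Different atoms are then independent, and the non-atomic part is treated identically in the two cases. At an atom of mass $\lambda/n$, the output law $p_{q\lambda}$ is increased by $d_j=p_\lambda(j-1)e_j$ at $j=3,\dots,D$, and decreased by $\sum d_j$ at zero. We have
$$\frac{d_j^2}{p_{q\lambda}(j)}\le\eta^2e^{-\lambda}\lambda^{j-2}\frac{j}{(j-1)!}\le2\eta^2\lambda\,p_\lambda(j-3),$$
$$e^{q\lambda}\Big(\sum_jd_j\Big)^2\le e^{q\lambda}\eta^2\lambda\,\mathbb P(\mathrm{Po}(\lambda)\le D)\le2^D\eta^2\lambda.$$
The last step uses $\mathbb E\,2^{-\mathrm{Po}(\lambda)}=e^{-\lambda/2}$. The $\chi^2$ divergences thus sum to at most $(2^D+2)\eta^2n$, and the two outputs are within $2^D\eta\sqrt n$ of each other.

It remains to return to sample size $n$. For $(b_N)$ this costs at most $q$, by (1). To realize $(\tilde b_N)$, mark each observation with probability $q$ and output the marked ones, with one exception. A value with $N\in[2,D)$ copies, none of them marked, is output $N+1$ times with probability $e_{N+1}/(1-q)^N\le2^D\eta$.

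Couple the fixed-size and Poisson samples so that their marked parts agree with probability at least $1-q$. Take their unmarked parts from one further independent sequence. The numbers of unmarked observations differ by at most $2\sqrt n$ in expectation. Use the same random choices at all values that these surplus observations do not affect. When the marked parts agree, the outputs differ only if an exception occurs at an affected value in one of the two samples. This has probability at most $4\cdot2^D\eta\sqrt n$. Adding the errors proves (ii). □

The equation $u_N=b_N$ has a formal solution. With $w=1-q+qz$, put
$$G_M(z)=\Big(1+\frac{\log w}{a}\Big)^M.\qquad\text{Then}\qquad\sum_Mp_{aN}(M)G_M(z)=w^N. \tag{2}$$
Although $G_M$ is not a probability generating function, it is very close to one for large $M$. For small $M$, one can instead recover $N$ by rounding $M/a$. Joining the two methods gives the following result, proved in Appendix B.

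**Proposition 6.** *There is an absolute constant $C_1$ with the following property. If $R\ge1$ is an integer, $q\in[1/2,1)$ and $a(1-q)\ge C_1R^2$, then some decoder satisfies $\|u_N-b_N\|\le C_1N^2e^{-R}$ for all $N$.*

*Proof of Theorem 3 and Corollary 4.* We may assume $B>C_AL^2$, since otherwise $l=n$. Put $a=2\lfloor B/4\rfloor$ and $R=\lceil CL\rceil$, where $C$ is so large that $(C_1+4)n^3e^{-R}\le n^{-A}$. For large $C_A$ we have $\mathbb P(\mathrm{Po}(an)>m)\le e^{-m/6}\le e^{-R}$.

If $a\ge15nR$, take $q=1$ and the decoder $M\mapsto[M/a]$. By Lemma 13, $\|u_N-b_N\|\le2e^{-R}$ for $N\le n$. Lemma 5(i) then gives $\Delta(m,n,n)\le n^{-A}$.

Otherwise use Proposition 6 with $1-q=C_1R^2/a$, which is at most $1/2$ for large $C_A$. Except with probability $e^{-R}$, a $\mathrm{Bin}(n,1-q)$ variable is at most
$$2n(1-q)+R\le(2C_1+15)nR^2/a\le C_AnL^2/B.$$
Lemma 5(i) again gives the theorem. The corollary follows by the triangle inequality. □

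We turn to small $q$. For $q\le1/8$, let $g^0(M,j)$ be the coefficient of $z^j$ in $G_M$. Given an integer $D\ge1$, put
$$N_0=80D,\qquad x_0=N_0+\tfrac12,\qquad\tau=2(4e^{161}q)^D,\qquad\omega_N=\min\{1,(x_0/N)^{a/10}\}.$$
Define $\bar g(M,\cdot)=b_{[M/a]}$ for $M<ax_0$, and $\bar g(M,\cdot)=g^0(M,\cdot)$ for $M\ge ax_0$. The rows of $\bar g$ sum to one. Let $\bar u_N$ be the associated signed measures.

**Lemma 7.** *For $q\le1/8$ the following hold.*

*(i) If $j\le\min\{D,[M/a]\}$, then $\bar g(M,j)\ge q^je^{-M/a-1}$.*

*(ii) For all $M$, $|\bar g(M,\cdot)|_1\le e^{\tau M/a}$.*

*(iii) For all $N\ge1$ and $j\ge0$,*
$$|\bar u_N(j)-b_N(j)|\le Ce^{2N_0-a/(30N_0)}(4q)^j\omega_N.$$
*For $N>N_0$, the same bound holds for $\sum_Mp_{aN}(M)|\bar g(M,j)-g^0(M,j)|$.*

The proof is in Appendix B. Property (ii) makes the negative entries harmless. A vector $v$ with sum one is at $\ell^1$ distance $|v|_1-1$ from its normalized positive part. If $\tau\le n^{-5}$, normalizing the rows of any matrix with row sums one and property (ii) therefore gives a Markov kernel, and changes $u_N$ in $\ell^1$ by at most
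$$\sum_Mp_{aN}(M)(e^{\tau M/a}-1)\le e^{2\tau N}-1\le4n^{-4},\qquad N\le n. \tag{3}$$

*Proof of sufficiency in Theorem 2(b).* Let $B\ge c_0L^2$. Take $a=2\lfloor c_0L^2/4\rfloor$ and $D=\lceil\vartheta L\rceil$. For a small constant $\vartheta>0$ we have $e^{2N_0-a/(30N_0)}\le n^{-3}$ for large $n$. Next choose a constant $q>0$ so small that $\tau\le n^{-5}$. Lemma 7, (3) and Lemma 5(i) give $\Delta(m,n,\lfloor qn/2\rfloor)\to0$. □

To reach the constant in Theorem 2(a), we correct $\bar g$ so that the only substantial error left is the one allowed by Lemma 5(ii).

**Proposition 8.** *Fix $c_0>0$ and $\vartheta\in(0,1)$, and suppose $c_0L\le B=o(L^2)$. Put $a=2\lfloor(B-1)/2\rfloor$, $\beta=\beta(a,L)$ and $q=e^{-(1+\vartheta)\beta}$. Then $\Delta(m,n,\lfloor qn/2\rfloor)\to0$.*

*Proof.* Constants may depend on $c_0$ and $\vartheta$, and $n$ is large. By Lemma 12, $q\to0$ and $qn\to\infty$. Also $m-an\ge n$ and $a=o(n)$. Hence $\pi\to0$ in Lemma 5, by Chebyshev's inequality.

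Take $D=\lceil6L/\log(1/q)\rceil$. Then $3\le D\le Ca/L=o(L)$ and $\tau\le n^{-5}$. Let $N_1=C_2N_0$, where the integer constant $C_2$ is so large that $\omega_{N_1}\le n^{-6}$. We shall repeatedly use
$$e^{O(N_1)}=n^{o(1)},\qquad a/N_1\ge cL.$$
Call $j\le D$ *critical* if $j\ge2$ and $j>a/(30L)$. By Lemma 12, a critical $j$ satisfies $j\beta\ge L/242$. Put $\theta_2=1$ and $\theta_j=2$ for $j\ge3$, so that $\rho_j=\theta_j\gamma_j$.

*Step 1. Where to produce a $j$-fold tie.* We show that for each critical $j$ there is an integer $\mu_j\in[aj,a(j+\frac12))$ such that
$$q^j\kappa_j^{\theta_j}\le n^{-1-c},\qquad\frac{p_{a(j+1)}(\mu_j)}{p_{aj}(\mu_j)}\le n^{-c},\qquad\frac{q^j}{p_{aj}(\mu_j)}\le n^{-c}, \tag{4}$$
where $\kappa_j=p_{a(j-1)}(\mu_j)/p_{aj}(\mu_j)\le1$.

If $\mu_j=a(j+\xi)$, then $\kappa_j^{\theta_j}=e^{-V(\xi)}$, where $V(\xi)=\theta_ja((j+\xi)\ell_j-1)$. Let $\bar\xi=1/\ell_{j+1}-j$, which lies in $[1/5,1/2)$. Since $V(\bar\xi)=\rho_ja$, the definition of $\beta$ gives $j\beta+V(\bar\xi)\ge L$. Let $\xi^*$ be the least $\xi\in[0,\bar\xi]$ with $j\beta+V(\xi)\ge L$. Set
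$$\mu_j=\lfloor a(j+(1-\vartheta')\xi^*)\rfloor,\qquad\vartheta'=\vartheta/30000.$$

The slope of $V$ is at most $4a/j\le120L$. Passing from $\xi^*$ to $\mu_j/a-j$ therefore lowers $V$ by at most $60\vartheta'L+2$. On the other hand, $j\log(1/q)\ge j\beta+\vartheta L/242$. This proves the first inequality in (4). The ratio in the second is at most $\exp(-a\ell_{j+1}\vartheta'\bar\xi)\le n^{-c}$.

For the third, Stirling's formula gives $p_{aj}(\mu_j)\ge n^{-o(1)}e^{-a\xi^{*2}/(2j)}$. It thus suffices to show $j\beta\ge a\xi^{*2}/(2j)$. If $\xi^*>0$, then by minimality
$$L\ge V(\xi^*)\ge\frac aj\Big(\frac12+\frac54\xi^*\Big).$$
The last inequality follows from $j\ell_j\ge1+1/(2j)$ for $j\ge3$, and from $\ell_2=\log2$ for $j=2$. Use the index $4j+1$ in the definition of $\beta$. Since $\rho_{4j+1}\le1/(2j)$,
$$j\beta\ge\frac j{4j+1}\Big(L-\frac a{2j}\Big)\ge\frac{5a\xi^*}{18j}\ge\frac{a\xi^{*2}}{2j}.$$

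*Step 2. Correcting the columns.* Fix $j\in\{1,\dots,D\}$. If $j$ is critical, first set $\bar g(M,j)$ to zero for those $M$ with $[M/a]=j$. For $j\le N\le N_1$, let $r_N$ be $b_N(j)$ minus the $\mathrm{Po}(aN)$ average of the resulting column. Lemmas 7(iii) and 13 give
$$|r_N|\le q^jn^{-c}\omega_N,$$
except that $r_j=q^j(1+O(n^{-c}))$ when $j$ is critical.

For $j\le i\le N_1$ let $M_i=ai$, except that $M_j=\mu_j$ when $j$ is critical. We add $y_i/p_{ai}(M_i)$ to the entry in row $M_i$, where the $y_i$ are to solve
$$\sum_{i=j}^{N_1}T_{N,i}\,y_i=r_N\quad(j\le N\le N_1),\qquad T_{N,i}=\frac{p_{aN}(M_i)}{p_{ai}(M_i)}.$$
The diagonal entries of $T$ are one. We claim that
$$T_{N,i}\,\omega_i/\omega_N\le n^{-c}\qquad(N\ne i). \tag{5}$$
If $M_i=ai$, Lemma 13 bounds the left-hand side by $\exp(-\frac a{10}|\log(N/i)|)\le e^{-a/(10N_1)}$. For the exceptional column, $\log T_{N,j}=-a(N-j)+\mu_j\log(N/j)$ is concave in $N$. Thus (4) gives (5) for $j<N\le N_0$. For $N>N_0\ge80j$ we have $T_{N,j}\le e^{-aN/2}$ and $\omega_N\ge e^{-aN/10}$, so (5) holds there too.

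By (5), $T-I$ has operator norm at most $N_1n^{-c}$ for the norm $\max_i|y_i|/\omega_i$. The system therefore has a solution, and $|y_i|\le q^jn^{-c}\omega_i$, except that $y_j=q^j(1+O(n^{-c}))$ for critical $j$.

Do this for each $j\in\{1,\dots,D\}$. Then adjust column $0$ so that the rows sum to one, and call the result $g$. We check that no negative entry has been created. Since $p_{ai}(ai)=n^{-o(1)}$, an ordinary correction has size at most $q^jn^{-c}$. It is added to an entry of size at least $q^jn^{-o(1)}$, by Lemma 7(i). An exceptional correction is positive, and is at most $n^{-c}$ by (4). Finally, the entries of column $0$ in rows $M\le aN_1$ are at least $n^{-o(1)}$, and each is decreased by at most $Dn^{-c}$.

Hence columns $1,\dots,D$ of $g$ are nonnegative, and $|g(M,\cdot)|_1=|\bar g(M,\cdot)|_1$ for every $M$. Row $0$ is unchanged, and (3) applies.

*Step 3. The remaining errors.* Let $1\le N\le n$, and let $u_N$ be associated with $g$. The columns $j>D$ are unchanged. By Lemma 7(iii), they contribute at most $n^{-5}$ to $|u_N-b_N|_1$. Now let $1\le j\le D$.

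- If $j\le N\le N_1$, then $u_N(j)=b_N(j)$ by construction.
- If $N>N_1$, note that $g-g^0$ vanishes in rows $M>aN_1$, and that $p_{aN}(M)\le p_{aN_1}(M)$ in the other rows. By (2), (5) and Lemmas 7(iii) and 13,
$$|u_N(j)-b_N(j)|\le\sum_Mp_{aN_1}(M)|g(M,j)-g^0(M,j)|\le n^{o(1)}\omega_{N_1}\le n^{-5}.$$
- If $N<j$ and $j$ is not critical, column $j$ vanishes for $M<a(j-\frac12)$. Lemma 13 and (3) give $u_N(j)\le e^{-a/(10j)}+4n^{-4}\le2n^{-3}$.
- If $N<j$ and $j$ is critical, column $j$ vanishes for $M<\mu_j$. The ratio $p_{aN}(M)/p_{aj}(M)$ decreases in $M$, and $u_j(j)=q^j$. Using also the concavity of $\log p_{aN}(\mu_j)$ in $N$, we get $u_N(j)\le q^j\kappa_j^{\,j-N}$.

In the last case, (4) gives $u_N(j)\le n^{-1-c}$, unless $j\ge3$ and $N=j-1$. In that event it gives $u_{j-1}(j)\le q^{j/2}n^{-1/2-c}$.

Put $e_j=u_{j-1}(j)$ for critical $j\ge3$, and $e_j=0$ otherwise. The error in column $0$ is at most the sum of the other errors. After normalizing the rows, we therefore have $\max_{N\le n}\|u_N-\tilde b_N\|\le n^{-1-c}$. Lemma 5(ii) applies with $\eta=n^{-1/2-c}$. Since $2^D=n^{o(1)}$ and $q\to0$, its bound tends to zero. □

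## 5. LIMITS ON WHAT CAN BE RECOVERED

Here $a=B+1$, which need not be an integer, and $\varepsilon\in(0,1)$ is fixed. We suppose that $1\le k\le n$ and $\Delta(m,n,k)\le\varepsilon$, and we put $q=k/n$.

A general kernel may use all the counts jointly. The first lemma extracts from it a rule that looks at one count only.

**Lemma 9.** *Let $j\ge0$ be an integer, $H\ge1$, and $\Lambda\subset(0,H]$ a nonempty finite set. Suppose $a,H,|\Lambda|\le L^3$ and $n\ge n_\varepsilon$. Then there is a $g:\mathbb N_0\to[0,1]$ such that*
$$u_N=\sum_Mp_{aN}(M)g(M),\qquad F(\lambda)=\sum_Np_\lambda(N)u_N$$
*satisfy*
$$\big|\sqrt{F(\lambda)}-\sqrt{p_{q\lambda}(j)}\big|^2\le C_\varepsilon aH|\Lambda|\,\lambda/n\qquad(\lambda\in\Lambda).$$

*Proof.* Let $Z=\sum_{\lambda\in\Lambda}1/\lambda$ and $d=\lfloor c_1nZ/(aH|\Lambda|)\rfloor$, where $c_1$ is a small constant depending on $\varepsilon$. For large $n$ we have $d\ge1$. Draw $\lambda_1,\dots,\lambda_d$ independently, giving $\lambda\in\Lambda$ probability $1/(Z\lambda)$. The sum $S=\sum_x\lambda_x$ has mean $\bar S\le c_1n/a$ and variance at most $c_1n/a$.

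Except with probability $c_1$ we have $S\le n$. On this event, define a law on $\{0,\dots,d\}$ by giving mass $\lambda_x/n$ to each $x\ge1$ and the rest to $0$. The hypothesis provides one kernel that has error at most $\varepsilon$ for all these laws. We make three replacements, averaging their errors over the prior.

First, give the statistician $\mathrm{Po}(an)$ draws. There are at least $m$ of them with probability $1-o(1)$. Given the original counts $N_x$, the resampled counts $M_x$ are independent with laws $\mathrm{Po}(aN_x)$, and the order of the draws can be simulated from them.

Second, replace $M_0$ by an independent $\mathrm{Po}(a(n-\bar S))$ variable. We have $\mathbb E[(n-N_0-\bar S)^2;S\le n]\le2c_1n/a$. By (1), this replacement costs at most $2\sqrt{c_1}$.

Third, replace $N_1,\dots,N_d$ by independent $\mathrm{Po}(\lambda_x)$ variables. Likewise replace the counts of $1,\dots,d$ in the target sample by independent $\mathrm{Po}(q\lambda_x)$ variables. Conditional on their total, these vectors have the same laws as before. By (1), each replacement costs at most $\mathbb ES/n\le c_1$.

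The pairs $(\lambda_x,M_x)$ are now independent and identically distributed. Record only whether each output count equals $j$. For small $c_1$, we obtain a kernel from $(M_1,\dots,M_d)$ to $(Y_1,\dots,Y_d)\in\{0,1\}^d$ such that the joint law $\mu$ of the pairs $(\lambda_x,Y_x)$ satisfies
$$\operatorname{aff}(\mu,\nu^{\otimes d})\ge1-\|\mu-\nu^{\otimes d}\|\ge(1-\varepsilon)/2. \tag{6}$$
Here $\nu$ is the law of $(\lambda,\mathbf 1\{\mathrm{Po}(q\lambda)=j\})$.

For $g\in[0,1]^{\mathbb N_0}$, let $\mu_g$ be the law of $(\lambda,Y)$ when $Y=1$ with probability $g(M)$. Let $\alpha=\max_g\operatorname{aff}(\mu_g,\nu)$, which is attained by compactness. We have
$$\operatorname{aff}(\mu_g,\nu)=\inf_{f>0}\tfrac12\Big(\int f\,d\mu_g+\int f^{-1}d\nu\Big).$$
The expression under the infimum is continuous, affine in $g$ and convex in $f$. The minimax theorem [13] therefore gives
$$\alpha=\inf_{f>0}\tfrac12\Big(\Phi(f)+\int f^{-1}d\nu\Big),\qquad\Phi(f)=\mathbb E\max_{y\in\{0,1\}}\mathbb E(f(\lambda,y)\mid M).$$
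Given $(M_1,\dots,M_d)$, the $\lambda_x$ are independent of each other and of the output. Hence $\int f^{\otimes d}d\mu\le\Phi(f)^d$. By the Cauchy–Schwarz inequality,
$$\operatorname{aff}(\mu,\nu^{\otimes d})\le\inf_{f>0}\Big(\Phi(f)\int f^{-1}d\nu\Big)^{d/2}\le\alpha^d.$$
Now (6) gives $1-\alpha\le C_\varepsilon/d$. For a maximizing $g$,
$$\sum_{\lambda\in\Lambda}\frac{|\sqrt{F(\lambda)}-\sqrt{p_{q\lambda}(j)}|^2}{Z\lambda}\le2(1-\alpha),$$
and the lemma follows. □

The constants $\gamma_j$ come from the following constraint.

**Lemma 10.** *If $g\ge0$ and $u_N=\sum_Mp_{aN}(M)g(M)$, then for $j\ge2$*
$$u_j^{2+\gamma_j}\le e^{\gamma_ja}\,u_{j-1}\,u_{j+1}^{1+\gamma_j}.$$

*Proof.* By Hölder's inequality, $e^{aN}u_N=\sum_Mg(M)(aN)^M/M!$ is log-convex as a function of $\log N$. Apply this to the identity $(2+\gamma_j)\log j=\log(j-1)+(1+\gamma_j)\log(j+1)$. □

*Proof of Theorem 1.* The first $k$ draws come from distinct indices except with probability at most $k^2/(2n)$. This gives the lower bound.

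For the upper bound we may assume that $n$ is large and $B\le2L$, since otherwise the bound can be made to exceed $n$. Apply Lemma 9 with $j=2$ and $\Lambda=\{1/n,1/10,1\}$. Write its bound as $t\lambda$, where $1/n\le t\le Ca/n$. We may assume that $q^2/t$ exceeds a large absolute constant, since otherwise $k\le C\sqrt{an}$.

At $\lambda=1/n$ we get $F(\lambda)\le3t\lambda$, so $u_0,u_1\le9t$. At the other two points, $F(\lambda)$ is within one percent of $p_{q\lambda}(2)$. The point $\lambda=1$ gives $\sum_Nu_N/N!\le1.4q^2$, so $u_3\le9q^2$. The point $\lambda=1/10$ gives
$$0.49q^2\lambda^2\le\sum_N\frac{u_N\lambda^N}{N!}\le10t+\frac{u_2\lambda^2}2+1.4q^2\lambda^3,$$
so $u_2\ge q^2/2$. Lemma 10 now yields $q^2\le Cte^{\gamma_2a}$, which is the assertion. □

For larger $j$, we recover $u_{j-1}$, $u_j$ and $u_{j+1}$ from $F$ by extrapolation.

**Proposition 11.** *Let $j\ge3$, let $J\ge2$ be even, and let $1/h$ be a positive integer. Suppose $j+J\le L^2$, $a\le L^3$ and $n\ge n_\varepsilon$. With $s=1-q$ and $Q=2^J\binom{j/h+J}{J}$,*
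$$e^{-\gamma_ja}\le L^{C}Q^2e^{3sj+2J}\Big((nq^j)^{-1/2}+(sh)^J\Big), \tag{7}$$
*where $C$ depends only on $\varepsilon$.*

*Proof.* Apply Lemma 9 to the points $\lambda_i=j+ih$, $0\le i\le J$. Put
$$\Psi(\lambda)=e^{s\lambda}\frac{F(\lambda)}{p_{q\lambda}(j)}=\sum_{N\ge0}\frac{j!\,u_N}{N!\,q^j}\lambda^{N-j}.$$
At these points $p_{q\lambda}(j)\ge q^jp_\lambda(j)\ge q^je^{-J}/(3\sqrt j)$. Let
$$\eta=L^Ce^{sj+2J}(nq^j)^{-1/2}$$
with $C$ large. If $\eta>1$, then (7) is trivial. Otherwise Lemma 9 gives $|\Psi(\lambda_i)-e^{s\lambda_i}|\le\eta$ for all $i$.

Apply Lemma 14 with $E=Q(\eta+e^{s\lambda_J}(sh)^J)$. If $QE\le1/6$, it gives
$$u_{j-1}\le Eq^j,\qquad u_j\ge q^j/2.$$
Moreover, $\Psi(j)\le2e^{sj}$ gives $u_{j+1}\le3e^{sj}q^j$. Since $\gamma_j\le1$, Lemma 10 yields $E\ge e^{-\gamma_ja-2sj}/72$. Whether or not $QE\le1/6$, we thus have $72QE\ge e^{-\gamma_ja-2sj}$. This implies (7). □

*Proof of Theorem 2.* We pass to subsequences freely.

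(a) If $B=o(L)$, Theorem 1 gives $\log(n/k_\varepsilon)\le L/2+O(1)=(1+o(1))\beta(B,L)$. If $B\ge c_0L$, the bound $\log(n/k_\varepsilon)\le(1+o(1))\beta(B,L)$ follows from Proposition 8 and Lemma 12, because $\vartheta$ is arbitrary.

For the reverse inequality, take $k=k_\varepsilon$ and let $j$ attain the maximum in $\beta=\beta(B,L)$. By Lemma 12, $j=o(L)$, $\rho_jB<L$ and $\beta\asymp L/j$. If $j=2$, Theorem 1 gives $\log(n/k)\ge\beta-O(\log L)$, which suffices.

If $j\ge3$, fix a small $h$ and use (7) with $J=2\lceil L/\log(1/h)\rceil$. Then $(sh)^J\le n^{-2}$ and $Q\le2^{j/h+2J}$. The factor in front of the parentheses is at most $n^{C/\log(1/h)+o(1)}$. Since $\gamma_ja\le L/2+1$, the term $(sh)^J$ is negligible. Letting $n\to\infty$ and then $h\to0$ gives
$$\log(nq^j)\le2\gamma_jB+o(L).$$
Hence $\log(1/q)\ge\beta-o(L/j)=(1-o(1))\beta$.

(b) Sufficiency was proved in Section 4. If $B/L^2\to0$ along a subsequence, then $\beta(B,L)\to\infty$ along it, and (a) gives $k_\varepsilon/n\to0$.

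(c) Sufficiency follows from Theorem 3. For necessity, suppose that $B\le C_0L^2$ and $q=k_\varepsilon/n\to1$ along a subsequence. Take $h=1$ and $j=\lceil10C_0L\rceil$, so that $\gamma_ja\le L/9$ for large $n$. Take $J=2\lceil\vartheta L\rceil$, with $\vartheta>0$ so small that $Q^2e^{2J}\le n^{1/9}$ for large $n$. Since $s\to0$, both $e^{3sj}$ and $q^{-j}$ are $n^{o(1)}$, and eventually $s^J\le n^{-1}$. Then (7) reads $n^{-1/9}\le n^{1/9-1/2+o(1)}$, a contradiction. □

## 6. CONCLUDING REMARKS

When $B\sim bL^2$, Theorem 2 keeps $k_\varepsilon/n$ away from zero and one. We have not determined whether it converges. Likewise, for $B\gg L^2$ we do not claim that the discarded fraction in Theorem 3 is of the smallest possible order.

The number $k_\varepsilon$ is a guarantee for all experiments at once, and the unfavourable experiments in Section 5 change with $n$. For a particular experiment fewer replications may suffice, as the non-atomic examples in [15] show. It would be interesting to know for which experiments the factor $\log^2n$ in Corollary 4 can be removed.

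## APPENDIX A: AUXILIARY RESULTS

**Lemma 12.** *We have $1/j\le\gamma_j\le1/(j-1)$ and*
$$\frac{L^2}{8B+4L}\le\beta(B,L)\le\min\Big\{\frac L2,\frac{L^2}{4B}\Big\}.$$
*A maximizing $j$ satisfies $\rho_jB<L$, $B/L<j\le4+8B/L$ and $\beta(B,L)\asymp L/j$. If $B'\sim B$, then $\beta(B',L)\sim\beta(B,L)$. Finally, $\beta\sim L/2$ if $B/L\to0$, and $\beta\sim L^2/(8B)$ if $B/L\to\infty$.*

*Proof.* The bounds on $\gamma_j$ hold because $j\ell_j$ decreases and $(j-1)\ell_j$ increases. The upper bound on $\beta$ follows from $\rho_j\ge1/j$. For the lower bound, take $j=\lceil4B/L\rceil+1$, for which $\rho_jB\le L/2$.

At a maximizer, $0<\beta\le L/j$. Together with the bounds just proved, this gives the assertions about $j$. Changing $B$ by a factor $1+o(1)$ changes the term at a maximizer by $o(L/j)=o(\beta)$. Applying this to both $B$ and $B'$ proves the next claim.

If $B/L\to0$, use $j=2$. If $B/L\to\infty$, the maximizers tend to infinity and $\rho_j\sim2/j$. The function $L/j-2B/j^2$ has its maximum $L^2/(8B)$ at $j=4B/L$. □

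**Lemma 13.** *Let $N,x\ge1/2$ and $|N-x|\ge1/2$. Then*
$$I(N,x):=N-x-x\log(N/x)\ge\tfrac15|\log(N/x)|.$$
*If $M\sim\mathrm{Po}(aN)$, the tail of $M$ beyond $ax$, endpoint included, has probability at most $e^{-aI(N,x)}$. In particular, for integers $N\ge1$ and $N_0\ge2$,*
$$\mathbb P([M/a]\ne N)\le2e^{-a/(15N_0)}\qquad(N\le N_0),$$
$$\mathbb P\big(M<a(N_0+\tfrac12)\big)\le\Big(\frac{N_0+1/2}{N}\Big)^{a/5}\le e^{-a/(15N_0)}\qquad(N>N_0).$$

*Proof.* The logarithmic mean $\bar x=(N-x)/\log(N/x)$ lies between $\sqrt{Nx}$ and $(N+x)/2$. Hence $|\bar x-x|\ge1/5$, while $I(N,x)=|\bar x-x|\,|\log(N/x)|$. The rest is Chernoff's bound. □

**Lemma 14.** *Let $\Psi(\lambda)=\sum_{r\ge-j}v_r\lambda^r$ converge for $\lambda>0$, with all $v_r\ge0$. Let $K\ge1$ be an integer, $J\ge2$ even, $h>0$, $s\ge0$ and $\lambda_i=(K+i)h$. Suppose $|\Psi(\lambda_i)-e^{s\lambda_i}|\le\eta$ for $0\le i\le J$. Put $Q=2^J\binom{K+J}J$ and $E=Q(\eta+e^{s\lambda_J}(sh)^J)$. Then*
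$$\sum_{r<0}v_r\lambda_0^r\le E,\qquad v_0\ge1-3QE.$$

*Proof.* Let $\nabla^if$ denote the $i$th forward difference of $f$ at $\lambda_0$, with step $h$. For $r\ge0$ we have $\nabla^J\lambda^r\ge0$. For $r<0$, let $W$ be gamma distributed with shape $-r$ and rate $\lambda_0$. Since $J$ is even,
$$\nabla^J\lambda^r=\lambda_0^r\,\mathbb E(1-e^{-hW})^J\ge\lambda_0^r\binom{K+J}J^{-1}.$$
Indeed, the expectation increases with the shape, and for shape one it is a beta integral. On the other hand, $\nabla^J\Psi\le2^J\eta+e^{s\lambda_J}(sh)^J$. This proves the first claim.

The negative powers decrease in $\lambda$. Therefore $\Psi_+=\sum_{r\ge0}v_r\lambda^r$ is within $2E$ of $e^{s\lambda}$ at every $\lambda_i$. Let
$$\mathcal Lf=\sum_{i<J}\binom{-K}i\nabla^if$$
be the value at zero of the polynomial interpolating $f$ at $\lambda_0,\dots,\lambda_{J-1}$. Then $|\mathcal Lf|\le Q\max_i|f(\lambda_i)|$. The interpolation remainder is
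$$f(0)-\mathcal Lf=f^{(J)}(\zeta)\,h^J\binom{K+J-1}J$$
for some $\zeta\in[0,\lambda_J]$. It is nonnegative for $\Psi_+$ and at most $E$ for $e^{s\lambda}$. Hence $v_0\ge\mathcal L\Psi_+\ge1-E-2QE$. □

## APPENDIX B: ADDITIONAL PROOFS

*Proof of Proposition 6.* Put $s=1-q$ and $N_0=\lceil C_3R/s\rceil$, where $C_3$ is a large absolute constant chosen below. Put $M_0=a(N_0+\frac12)$. Choosing $C_1$ large ensures $a\ge15N_0R$.

Let $\mathcal I$ be the arc $\{|z|=1,\ |z-1|\le1/8\}$. On the unit circle $|w|^2=1-qs|z-1|^2$. On $\mathcal I$ we therefore have
$$\Big|1+\frac{\log w}a\Big|^2\le1-\frac{s|z-1|^2}{2a}+\frac{4|z-1|^2}{a^2}\le1,$$
so $|G_M|\le1$ there. Off $\mathcal I$, we have $|w|^N\le e^{-C_3R/256}$ for $N\ge N_0$.

We first show that for $M_0\le M<2M_0$ there is a probability generating function $\hat g_M$ with
$$|\hat g_M-G_M\mathbf 1_{\mathcal I}|\le Ce^{-R}\quad\text{on }|z|=1. \tag{8}$$
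Let $N=\lfloor M/a\rfloor\in[N_0,3N_0]$, and write $G_M=w^Nf$ on the disc $|z-1|\le1/2$. There
$$|\log f|\le|\log w|+M|\log w|^2/a^2\le2.$$
Thus $f=\sum_rf_r(z-1)^r$ with real coefficients, $f_0=1$ and $|f_r|\le8\cdot2^r$. Define the polynomial
$$\Pi(z)=w^N\sum_{r\le R}f_r(z-1)^r.$$
Then $\Pi(1)=1$. On $\mathcal I$ we have $|\Pi-G_M|\le C4^{-R}$. On the rest of the circle, $|\Pi|\le C4^Re^{-C_3R/256}\le Ce^{-R}$ for large $C_3$. To prove (8), it suffices to show that the negative coefficients of $\Pi$ have total mass at most $Ce^{-R}$.

Put $\sigma^2=Nqs\ge C_3R/2$, and fix a small absolute constant $\xi\in(0,1/3)$. Suppose $|j-Nq|\le\xi\sigma^2$. Let $q'=j/N$ and $t=q's/(q(1-q'))$. Then $|t-1|\le3\xi$ and $\sigma'^2:=Nq'(1-q')\ge\sigma^2/4$. By Cauchy's formula on $|z|=t$, the coefficient of $z^j$ in $w^N(z-1)^r$ is a positive factor, independent of $r$, times
$$\frac1{2\pi}\int_{-\pi}^\pi(te^{i\varphi}-1)^r(1-q'+q'e^{i\varphi})^Ne^{-ij\varphi}\,d\varphi.$$
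For $r=0$ this is the probability that $\mathrm{Bin}(N,q')$ equals its mean, which is at least $c/\sigma'$ by Stirling's formula. For $1\le r\le R$ its modulus is at most
$$\int_{\mathbb R}(3\xi+|\varphi|)^re^{-2\sigma'^2\varphi^2/\pi^2}d\varphi\le\frac C{\sigma'}\Big(3\xi+\frac{C\sqrt r}{\sigma'}\Big)^r\le\frac C{\sigma'}(4\xi)^r,$$
provided $C_3$ is large in terms of $\xi$. The $j$th coefficient of $\Pi$ is therefore at least $b_N(j)(1-C\sum_{r\ge1}(8\xi)^r)$. This is positive if $\xi$ was chosen small enough.

By Bernstein's inequality, the remaining coefficients have total absolute mass at most
$$C4^R\,\mathbb P\big(|\mathrm{Bin}(N,q)-Nq|>\xi\sigma^2-R\big)\le C4^Re^{-\xi^2\sigma^2/10}\le Ce^{-R},$$
again for large $C_3$. Normalizing the positive part of $\Pi$ gives (8).

Any $M\ge M_0$ is a sum of at most $M/a$ integers in $[M_0,2M_0)$. Let $g(M,\cdot)$ be the convolution of the corresponding laws. All the factors have modulus at most one, so (8) holds for $M$ with error $C(M/a)e^{-R}$. For $M<M_0$, let $g(M,\cdot)=b_{[M/a]}$.

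If $N\le N_0$, Lemma 13 gives $\|u_N-b_N\|\le2e^{-R}$. If $N>N_0$, then $\mathbb P(\mathrm{Po}(aN)<M_0)\le e^{-R}$. By (2), the generating functions of $u_N$ and $b_N$ then differ by at most $CNe^{-R}$ on the unit circle. The same bound holds for each of their coefficients. Hence
$$\|u_N-b_N\|=\sum_{j=0}^N(b_N(j)-u_N(j))_+\le CN^2e^{-R}.\qquad\square$$

*Proof of Lemma 7.* Write $G_M(z)=\phi(qz)^M$, where $\phi(y)=1+a^{-1}\log(1-q+y)$. On the disc $|y|\le1/4$ we have $1/2\le|\phi|\le e^{1/a}$. Put $x=M/a$, and let $f_j$ be the coefficients of $\phi^M$, so that $g^0(M,j)=q^jf_j$. Cauchy's estimate, together with $b_i(j)\le2^iq^j$, gives
$$|g^0(M,j)|\le e^x(4q)^j,\qquad|\bar g(M,j)|\le e^{x+1}(4q)^j. \tag{9}$$

(i) For $M<ax_0$, use $b_i(j)\ge q^j(1-q)^i$, valid for $j\le i$. Now let $M\ge ax_0$, so that $x\ge80D$. The function
$$\psi=\frac{a\phi'}{\phi}=\frac1{(1-q+y)\phi}$$
is bounded by $4$ on the disc. Its coefficients thus satisfy $|\psi_i|\le4^{i+1}$, and $\psi_0\ge1$. Differentiating $\phi^M$ gives
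$$(j+1)f_{j+1}=x\sum_{i=0}^j\psi_if_{j-i}.$$
Also $f_0=\phi(0)^M\ge e^{-x}$. Suppose that $j<D$ and that $f_i\ge40f_{i-1}$ for $1\le i\le j$. Then
$$(j+1)f_{j+1}\ge xf_j\Big(1-4\sum_{i\ge1}10^{-i}\Big)\ge xf_j/2,$$
so $f_{j+1}\ge40f_j$. By induction, $f_j\ge e^{-x}$ for all $j\le D$.

(ii) Rows with $M<ax_0$ are probability vectors. For $ax_0\le M<2ax_0$, negative entries occur only at $j>D$. By (9), their total mass is at most $e^{161D}(4q)^D=\tau/2$. Hence the row has $\ell^1$ norm at most $1+\tau$. A general row with $M\ge ax_0$ is a convolution of at most $M/a$ such rows, and the $\ell^1$ norm is submultiplicative.

(iii) If $N\le N_0$, then $\bar g(M,j)=b_N(j)$ whenever $[M/a]=N$. On the complementary event use (9), the Cauchy–Schwarz inequality, the bound $\mathbb Ee^{2M/a}\le e^{4N}$, and Lemma 13.

If $N>N_0$, comparing coefficients in (2) gives
$$\bar u_N(j)-b_N(j)=\sum_{M<ax_0}p_{aN}(M)\big(\bar g(M,j)-g^0(M,j)\big).$$
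By (9) and Lemma 13, the sum of the absolute values of these terms is at most $Ce^{N_0}(4q)^j(x_0/N)^{a/5}$. Finally, $(x_0/N)^{a/5}\le e^{-a/(30N_0)}\omega_N$. □

## REFERENCES

1. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the Statistical Complexity of Sample Amplification", arXiv:2201.04315 (2022).
2. B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample Amplification: Increasing Dataset Size even when Learning is Impossible", in *Proc. 37th Internat. Conf. on Machine Learning* (2020).
3. A. D. Barbour and P. Hall, "On the Rate of Poisson Convergence", Math. Proc. Cambridge Philos. Soc. **95**, 473–480 (1984).
4. M. Berta and M. Tomamichel, "The Fidelity of Recovery is Multiplicative", IEEE Trans. Inform. Theory **62**, 1758–1763 (2016).
5. V. De Angelis, "Asymptotic Expansions and Positivity of Coefficients for Large Powers of Analytic Functions", Int. J. Math. Math. Sci. **2003**, 1003–1025 (2003).
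6. P. Diaconis and D. Freedman, "Finite Exchangeable Sequences", Ann. Probab. **8**, 745–764 (1980).
7. V. Feldman, S. Kale, M. Majid, and K. Talwar, "Data-Dependent Probability Estimation via Sample Amplification", arXiv:2611.28399 (2026).
8. J. Helgeland, "Additional Observations and Statistical Information in the Case of 1-Parameter Exponential Distributions", Z. Wahrsch. und Verw. Gebiete **59**, 77–100 (1982).
9. L. Le Cam, "Sufficiency and Approximate Sufficiency", Ann. Math. Statist. **35**, 1419–1455 (1964).
10. L. Le Cam, "On the Information Contained in Additional Observations", Ann. Statist. **2**, 630–649 (1974).
11. M. Lou, G. Bresler, and A. Pananjady, "Computationally Efficient Reductions between Some Statistical Models", arXiv:2402.07717 (2024).
12. E. Mammen, "The Statistical Information Contained in Additional Observations", Ann. Statist. **14**, 665–678 (1986).
13. M. Sion, "On General Minimax Theorems", Pacific J. Math. **8**, 171–176 (1958).
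14. E. N. Torgersen, *Comparison of Statistical Experiments* (Cambridge Univ. Press, Cambridge, 1991).
15. T. Wiklund, "The Deficiency Introduced by Resampling", Math. Methods Statist. **27**, 145–161 (2018).
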